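# Simultaneous confidence intervals for sub-Gaussian precision matrices beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing bootstrap confidence intervals for a high-dimensional precision matrix require the column sparsity to satisfy $s=o(\sqrt n/\log p)$. We construct asymptotically exact simultaneous intervals for an arbitrary set $E$ of entries under $s^3\log^3p\,(1+\log|E|)=o(n^2)$, which raises the sparsity exponent from $1/2$ to $2/3$. The observations need only be sub-Gaussian, so every nodewise linear regression may be misspecified. For $p\asymp n$ the intervals keep the parametric order of length. For larger $p$, the intervals for the whole matrix have length $O(\sqrt{p\log p}/n)$, which is minimax optimal when $s\ge\sqrt{p\log p}$. The main tool is a data-driven matrix that imitates the inverse covariance in all sparse directions.

**Keywords** precision matrix; sub-Gaussian data; multiplier bootstrap; simultaneous inference; second-order de-biasing

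The entries of a precision matrix determine the partial correlations among the variables and, for Gaussian data, their conditional independence graph. Applications usually concern many entries at once, so the intervals should hold jointly.

Asymptotically normal estimators of a single entry were obtained in Refs. [2-3] under $s\log p=o(\sqrt n)$. Refs. [5-7] combined de-biasing with the multiplier bootstrap of Ref. [4]. Wang, Li and Zheng [1], whose Theorem 2.1 is our starting point, state exact simultaneous coverage for sub-Gaussian data under $s\log p=o(\sqrt n)$, a bounded matrix $l_1$-norm, and $\log^7(pn)\lesssim n^{1-c}$. All these results stop below $s=\sqrt n$, because de-biasing leaves a remainder of order $s\log p/n$. Ref. [2] proves that this order is unavoidable when $p\ge s^\nu$ for some $\nu>2$. That lower bound does not cover $s\ge\sqrt p$.

A quadratic remainder can itself be estimated. This idea underlies higher-order influence functions [8] and the variance estimators of Refs. [9-10], which reach the rate $\sqrt p/n$ in Gaussian regression. Those variance estimators need the inverse covariance to be known or accurately estimated in spectral norm. No such estimate is available in our range of sparsity. Moreover, a nodewise residual in the sub-Gaussian model is merely uncorrelated with the other variables. It may be a nonlinear function of them, so one cannot argue conditionally on the regressors.

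This paper makes three contributions. First, without any sparsity assumption, we construct a matrix $M$ of controlled size such that $\Sigma M\Sigma$ is close to $\Sigma$ on all sparse vectors. Second, we use it to obtain exact simultaneous coverage up to sparsity $n^{2/3}$, apart from logarithms. When $p\asymp n$, this removes the sparsity condition from the $l_1$-bounded class of Ref. [1] altogether. Third, we show that the resulting lengths are optimal. The price is computation: the full range of sparsity requires convex programs of superpolynomial size.

Notations. We write $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, $A_j$ for the $j$th column, and $e_j$ for the $j$th basis vector. Put
$$\|A\|_{(d)}=\max\{\|A\|_2,\ \|A\|_F/\sqrt d\},\qquad \|A\|_{[m]}=\max|u^TAv|,$$
where the last maximum is over unit vectors with at most $m$ nonzero entries. For a nonempty deterministic $E\subseteq[p]\times[p]$, let $h=1+\log|E|$. Let $\ell=\log p$ and $\lambda=\sqrt{\ell/n}$. Positive constants $c,C$ do not depend on $n,p,s,m,E$.

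## 1 Methodology

### 1.1 Model setting

We observe $3n$ independent copies of a centered vector $x\in\mathbb R^p$ with covariance $\Sigma=\Theta^{-1}$, where $p\ge n$. They are divided into three blocks of size $n$, with second-moment matrices $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$. Fix $L>1$, $K^2\ge3L$ and $0<\kappa\le L^{-2}$. Assume
$$\sup_{\|u\|_2\le1}\mathbb E\exp\{(u^Tx)^2/K^2\}\le2,\qquad L^{-1}\le\lambda_{\min}(\Theta)\le\lambda_{\max}(\Theta)\le L.\tag1$$

Let $\Gamma_j=\operatorname{Cov}(xx^T\Theta_j)$. For an integer $s\ge1$, the class $\mathcal P(s)$ consists of the laws satisfying (1) and
$$\max_j\sum_i\min\{1,|\Theta_{ij}|/\lambda\}\le s,\qquad \min_{(j,k)\in E}\Theta_k^T\Gamma_j\Theta_k\ge\kappa.\tag2$$
The first condition is the capped-$l_1$ sparsity of Ref. [2]. It holds if each column has at most $s$ nonzero entries. The second bounds the usual asymptotic variances from below, as is also needed in Lemma A.1 of Ref. [1].

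The subclass $\mathcal P^+(s)$ requires in addition $\min_j\lambda_{\min}(\Gamma_j)\ge\kappa$. Both variance conditions are automatic for Gaussian laws, for which $\Gamma_j=\Theta_{jj}\Sigma+e_je_j^T$.

### 1.2 Twice de-biased estimator

From block 1, compute the unsymmetrized CLIME estimator [11]
$$\hat\Theta_j\in\arg\min\{\|\theta\|_1:\|\hat\Sigma_1\theta-e_j\|_\infty\le C_1\lambda\},\tag3$$
where $C_1=C_1(K,L)$ is large. Set $\hat\Theta_j=0$ if the program is infeasible. Given a matrix $M$ also computed from block 1, define
$$b_k=\hat\Theta_k+M(e_k-\hat\Sigma_2\hat\Theta_k),\qquad \check\Theta_{jk}=e_k^T\hat\Theta_j+e_j^Tb_k-\hat\Theta_j^T\hat\Sigma_3b_k.\tag4$$
The choice $M=0$ gives the ordinary de-biased estimator with sample splitting. With $\delta_j=\hat\Theta_j-\Theta_j$, direct expansion gives
$$\check\Theta_{jk}-\Theta_{jk}=-\hat\Theta_j^T(\hat\Sigma_3-\Sigma)b_k-\delta_j^T(\Sigma-\Sigma M\Sigma)\delta_k+\delta_j^T\Sigma M(\hat\Sigma_2-\Sigma)\hat\Theta_k.\tag5$$
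The vectors $\delta_j$ are nearly sparse. It is therefore enough to make $\Sigma-\Sigma M\Sigma$ small on sparse vectors, and $M$ need not be close to $\Theta$.

### 1.3 Simultaneous confidence intervals

Let $x_1,\dots,x_n$ be the rows of block 3, and let $g_1,\dots,g_n$ be independent standard normal multipliers. Put
$$W_E=\max_{(j,k)\in E}\Big|n^{-1/2}\sum_{i=1}^ng_i\,\hat\Theta_j^T(x_ix_i^T-\hat\Sigma_3)b_k\Big|.$$
With $c_{1-\alpha,E}$ the conditional $(1-\alpha)$-quantile of $W_E$ given the data, the intervals are
$$\check\Theta_{jk}\pm c_{1-\alpha,E}/\sqrt n,\qquad(j,k)\in E.\tag6$$

### 1.4 Construction of the correction matrix

Fix an integer $m\ge1$. We solve $\Sigma M\Sigma\approx\Sigma$ in $\|\cdot\|_{[m]}$ iteratively. The residual is unknown, so at each step we replace it by a known matrix that agrees with it approximately on sparse vectors.

**Matching.** Let $U,W$ be symmetric and let $\mathcal C$ be a compact convex set of symmetric matrices. Take two fresh batches of $d$ rows from block 1, with second-moment matrices $S',S''$. Define
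$$\operatorname{Match}(U,W,\mathcal C)\in\arg\min_{Y\in\mathcal C}\|U-S'WS''-Y\|_{[m]}.$$
Ties are resolved by least Frobenius norm. "Fresh" means not previously used in this subsection.

**One stage.** Put $\vartheta=1-L^{-4}$ and $\Lambda=1+4L^4$. Choose integers $T_1$ and then $T_2$ such that, with $\epsilon=\vartheta^{T_1}$ and $B=2^{T_1}$,
$$3\Lambda\epsilon\le1/8,\qquad 2\Lambda B/\sqrt{T_2}\le1/8.\tag7$$
Let $N=N(K,L)$ be a large integer. A stage receives $(d,R,U)$, where $U$ is symmetric and $\|U\|_{(d)}\le R$. We describe it for $R=1$. In general, divide $U$ by $R$ and multiply the outputs by $R$.

*Step 1.* Set $V_0=U$. For $0\le t<T_1$, let
$$V_{t+1}=\operatorname{Match}\big(V_t,\ L^{-2}V_t,\ \{Y:\|Y\|_2\le2^{t+1},\ \|Y\|_F\le\vartheta^{t+1}\sqrt d\}\big).$$
Write $V=V_{T_1}$.

*Step 2.* Start from the projection $P_1=0$. For $t=1,\dots,T_2$, do the following.

1. Compute a second-moment matrix $S$ from $Nd$ fresh rows. On the range of $P_t$, raise all eigenvalues of $P_tSP_t$ below $1/(2L)$ to that value, and invert. Extend the inverse by zero and call it $G_t$.
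2. Let $Y_t=\operatorname{Match}(V,G_tVG_t,\mathcal C_t)$, where
$$\mathcal C_t=\{Y:\|Y\|_2\le\Lambda B,\ \|Y\|_F\le\Lambda\epsilon\sqrt d,\ \|P_tYP_t\|_2\le\epsilon\}.$$
3. Let $P_{t+1}$ project orthogonally onto the span of the range of $P_t$ and the eigenvectors of $Y_t$ whose eigenvalues exceed $\Lambda\epsilon$ in absolute value.

The stage uses $N_0d$ rows, where $N_0=2T_1+(N+2)T_2$. It returns a correction and a new residual,
$$W=L^{-2}\sum_{t<T_1}V_t+\frac1{T_2}\sum_{t=1}^{T_2}G_tVG_t,\qquad U'=\frac1{T_2}\sum_{t=1}^{T_2}Y_t.$$

**Iteration.** Let $d_0$ be the largest power of two with $(2N_0+1)d_0\le n$. Compute $S$ from $d_0$ rows, and let $U_0$ minimize $\|S-U\|_{[m]}$ over symmetric $U$ with $\|U\|_2\le L$. Put
$$d_t=2^{-t}d_0,\qquad R_t=2^{-t}L\sqrt{p/d_0}.$$
While $d_t\ge m\ell$, run a stage on $(d_t,R_t,U_t)$ and call its outputs $W^{(t)},U_{t+1}$. Let $\tilde M=\sum_tW^{(t)}$. Finally, set $\hat M=\tilde M$ if $\|\tilde M\|_F\ge\sqrt p/(2L^3)$, and $\hat M=I_p$ otherwise.

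**Remark 1.1** Step 1 adapts the classical Richardson iteration. It contracts the Frobenius norm, but its bound on the spectral norm grows, and the sampling error depends on both norms. Step 2 restores spectral control by averaging Galerkin corrections whose large residuals lie in successively orthogonal directions.

### 1.5 A unified condition

The inference uses only a few properties of $(\hat\Theta,M)$. For a deterministic $\rho\ge1$ and $1\le m\le s$, condition $H$ consists of the following statements, uniformly over the class considered.

(H1) $\max_j(\|\delta_j\|_2+\|\delta_j\|_1/\sqrt s)=O_p(\sqrt{s\ell/n})$.

(H2) With probability tending to one, $\|M\|_{(n)}\le C\rho$ and $1+\|M\|_F/\sqrt n\ge c\rho$.

(H3) $\dfrac{s^2\ell}{mn}\|\Sigma-\Sigma M\Sigma\|_{[m]}=o_p(\rho/\sqrt{nh})$.

The rates required of an initial estimator in Ref. [1] imply (H1), since $\|u\|_2^2\le\|u\|_1\|u\|_\infty$.

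## 2 Theoretical properties

We use two growth conditions.

(A1) $1\le m\le s$ and $s^4\ell^3h=o(mn^2)$. For $m=s$, this is $s^3\ell^3h=o(n^2)$.

(A2) $h^5=o(n)$.

The growth conditions of Ref. [1] imply both, even for $m=1$. The first result assumes no sparsity.

**Proposition 2.1** Assume (1) and $m\ell=o(n)$. For large $n$, with probability at least $1-C(\log n)/p$,
$$\|\hat M\|_{(n)}\le C\sqrt{p/n},\qquad\|\hat M\|_F\ge c\sqrt p,\qquad\|\Sigma-\Sigma\hat M\Sigma\|_{[m]}\le C\frac{\sqrt{pm\ell}}n.$$

**Theorem 2.1** Assume (A1)-(A2), and use (3) and $M=\hat M$. Let $\mathcal P=\mathcal P(s)$ if $p=O(n)$, and $\mathcal P=\mathcal P^+(s)$ otherwise. Then, for any $E$,
$$\lim_{n\to\infty}\sup_{\mathbb P\in\mathcal P}\sup_{\alpha\in(0,1)}\Big|\mathbb P\Big(\sqrt n\max_{(j,k)\in E}|\check\Theta_{jk}-\Theta_{jk}|\le c_{1-\alpha,E}\Big)-(1-\alpha)\Big|=0.\tag8$$
For fixed $\alpha$, the intervals (6) have length at most $C_\alpha\sqrt{ph}/n$ with probability tending to one, uniformly over $\mathcal P$.

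**Corollary 2.1** Suppose $p=O(n)$. For every $E$, (8) holds with lengths $O_p(\sqrt{h/n})$ in each of the following cases.

(A) The class is $\mathcal P(s)$, with $s=o(n^{2/3}/\log^{4/3}n)$ and $m=s$.

(B) The sparsity condition in (2) is replaced by $\max_j\|\Theta_j\|_1\le C$, and $m=\lceil\ell^3\rceil$.

For (B), apply Theorem 2.1 with $s=\lceil C/\lambda\rceil$. As an example of (A), take $p=10n$ and $s\asymp n^{0.6}$. The error bounds of Refs. [2-3] are then of order $n^{-0.4}\log n$, while (6) covers the whole matrix at the nominal level with lengths $O_p(\sqrt{\log n/n})$.

Theorem 2.1 follows from a general statement.

**Theorem 2.2** Let $\hat\Theta$ and $M$ be any functions of block 1 satisfying $H$. Assume $s\ell h^2+h^5=o(n)$. Then (8) holds over $\mathcal P(s)$ if $\rho$ is bounded, and over $\mathcal P^+(s)$ in general. For fixed $\alpha$, the lengths are at most $C_\alpha\rho\sqrt{h/n}$ with probability tending to one.

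**Remark 2.1** When $p$ is much larger than $s^2$, a smaller correction is better. For $0\le\theta\le1$, the matrix $M=\theta I_p$ satisfies (H2)-(H3), with $m=s$ and $\rho=1+\theta\sqrt{p/n}$, whenever $s\ell\sqrt h=o(\sqrt n+\theta\sqrt p)$. This choice only lets the variance dominate the bias, as in undersmoothing. Let $\omega\to\infty$ slowly. Use $\theta=\omega s\ell\sqrt{h/p}$ if this is below one, and use $\hat M$ otherwise. Under (A1)-(A2), this gives (8) over $\mathcal P^+(s)$ with lengths
$$O_p\Big(\sqrt{h/n}+\min\{\omega s\ell h,\sqrt{ph}\}/n\Big).\tag9$$

The next result adapts the standard mixture argument, used for example in Refs. [2, 10].

**Theorem 2.3** Let $\alpha<1/2$, $s\ge3$ and $s\ell=o(n)$. Suppose $E$ contains $J$ entries with pairwise disjoint index sets, where $1\le J\le p/4$. Consider any simultaneous intervals with coverage at least $1-\alpha$ over $\mathcal P^+(s)$. For large $n$, under $N(0,I_p)$, their maximal length is at least
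$$c_\alpha\Big(\sqrt{\log(eJ)/n}+\min\{s,\sqrt{p\log(eJ)}\}/n\Big)$$
with probability at least $(1-2\alpha)/2$.

For a single entry, the diagonal or the whole matrix, one can take $\log(eJ)\asymp h$. The length in Theorem 2.1 is then optimal up to a constant whenever $p=O(n)$ or $s\ge\sqrt{ph}$. For every $E$ and $p$, the bound (9) is optimal up to a factor $\omega\ell h$.

## 3 Discussions

The integer $m$ trades computation for sparsity. The construction solves $O(\log n)$ semidefinite programs of size $p^{O(m)}$ and allows $s$ up to $n^{1/2}m^{1/4}$, apart from logarithms. The size is polynomial for $m=1$ and quasi-polynomial in Corollary 2.1(B). We give no efficient algorithm for the full range. Computational barriers for related regression problems are studied in Ref. [16].

The method uses known bounds $K,L$, has large constants and splits the sample, so existing intervals remain preferable for very sparse matrices. We do not prove that (A1) is necessary. Condition (A2) comes from the approximation results quoted in Appendix A.1. Sharper Gaussian approximations now exist [17], but (A2) is automatic when $p$ is polynomial in $n$.

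## Appendix

### A.1 Preliminaries

Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors indexed by $E$. Suppose their coordinates have sub-exponential norms at most $C$ and variances at least $c$. Let $Z$ be centered Gaussian with the same covariance. Write $d_K$ for Kolmogorov distance. We use these published results.

(F1) Gaussian approximation (Ref. [12], Theorem 2.1):
$$d_K\Big(\big\|n^{-1/2}\textstyle\sum_i\xi_i\big\|_\infty,\|Z\|_\infty\Big)\le C\{\log^5(2n|E|)/n\}^{1/4}.$$

(F2) Gaussian comparison (Ref. [4], Lemma 3.1): if a centered Gaussian vector $Z'$ has covariance within $\Delta$ of that of $Z$ entrywise, then
$$d_K(\|Z'\|_\infty,\|Z\|_\infty)\le C\Delta^{1/3}\{1\vee\log(2|E|/\Delta)\}^{2/3}.$$

(F3) Nazarov's inequality (Ref. [13], Lemma A.1): $\sup_t\mathbb P(|\,\|Z\|_\infty-t|\le a)\le Ca\sqrt h$.

(F4) If $w_i$ are independent and centered with $\mathbb E\exp(|w_i/C|^{1/2})\le2$, then $\mathbb P\{|\sum_{i\le n}w_i|>C'(\sqrt{nt}+t^2)\}\le2e^{-t}$ (Ref. [14], Theorem 3.1).

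(F5) Under (1), let $S$ be computed from $n'$ rows and let $P$ be a fixed orthogonal projection of rank at most $d'\le n'$. Then $\|P(S-\Sigma)P\|_2\le C\sqrt{d'/n'}$ with probability at least $1-2e^{-d'}$ (Ref. [15], Remark 5.40).

Sorting coordinates by magnitude and grouping them into blocks of size $m$ gives the standard inequality
$$|u^TAv|\le\|A\|_{[m]}(\|u\|_2+\|u\|_1/\sqrt m)(\|v\|_2+\|v\|_1/\sqrt m).\tag{10}$$
Lemmas A.1-A.4 are proved in Appendix A.5.

### A.2 Proof of Proposition 2.1

We have $d_0\asymp n$, and the construction uses at most $(2N_0+1)d_0\le n$ rows. Clearly $\|U_0\|_{(d_0)}\le R_0$. Inductively, Lemma A.3 gives
$$\|U_{t+1}\|_{(d_{t+1})}\le\sqrt2\,\|U_{t+1}\|_{(d_t)}\le\sqrt2R_t/4\le R_{t+1}.$$
Thus every stage receives an admissible input, and
$$\|\tilde M\|_{(n)}\le\sum_t\|W^{(t)}\|_{(d_t)}\le CR_0\le C\sqrt{p/n}.$$

Let $t_*=O(\log n)$ be the first index with $d_{t_*}<m\ell$. Telescoping gives
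$$\Sigma-\Sigma\tilde M\Sigma=(\Sigma-U_0)+\sum_{t<t_*}(U_t-\Sigma W^{(t)}\Sigma-U_{t+1})+U_{t_*}.$$
Since $\Sigma$ is feasible in the definition of $U_0$, we have $\|\Sigma-U_0\|_{[m]}\le2\|S-\Sigma\|_{[m]}$. Also $\|U_{t_*}\|_2\le R_{t_*}\le R_0m\ell/d_0$. By Lemmas A.2 and A.3, with probability at least $1-C(\log n)/p$,
$$\|\Sigma-\Sigma\tilde M\Sigma\|_{[m]}\le C\sqrt{\frac{m\ell}{d_0}}\Big(1+R_0\sum_{t\ge0}2^{-t/2}\Big)+\frac{R_0m\ell}{d_0}\le C\frac{\sqrt{pm\ell}}n.$$

It remains to consider the case $\|\tilde M\|_F<\sqrt p/(2L^3)$, where $\hat M=I_p$. In that case
$$\operatorname{tr}(\Sigma-\Sigma\tilde M\Sigma)\ge p/L-L^2\sqrt p\,\|\tilde M\|_F\ge p/(2L).$$
Some diagonal entry is therefore at least $1/(2L)$, and
$$\|\Sigma-\Sigma^2\|_{[m]}\le L^2\le2L^3\|\Sigma-\Sigma\tilde M\Sigma\|_{[m]}.$$
Hence $I_p$ satisfies all three bounds. ∎

### A.3 Proofs of Theorems 2.2 and 2.1

For Theorem 2.2, it suffices to argue along an arbitrary sequence of laws in the class. Put $r=\sqrt{s\ell/n}$, so that $rh\to0$.

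**Step 1 (bias).** By (10), (H1) and (H3),
$$\max_{j,k}|\delta_j^T(\Sigma-\Sigma M\Sigma)\delta_k|\le\|\Sigma-\Sigma M\Sigma\|_{[m]}\,O_p(sr^2/m)=o_p(\rho/\sqrt{nh}).$$
Condition on block 1. Lemma A.1 with $q=h+1$ gives
$$\max_{(j,k)\in E}|\delta_j^T\Sigma M(\hat\Sigma_2-\Sigma)\hat\Theta_k|=O_p(r\rho\sqrt{h/n})=o_p(\rho/\sqrt{nh}).$$
These are the last two terms of (5).

**Step 2 (variances).** Write
$$b_k=\Theta_k-\zeta_k+(\delta_k-M\hat\Sigma_2\delta_k),\qquad\zeta_k=M(\hat\Sigma_2-\Sigma)\Theta_k.$$
By (1), $\operatorname{Var}(u^Txx^Tv)\le C\|u\|_2^2\|v\|_2^2$, so $\|\Gamma_j\|_2\le C$. Lemma A.1 with $q=3\ell$ and a union bound give, uniformly in $j,k$,
$$\|\zeta_k\|_2\le C\rho,\qquad\|\delta_k-M\hat\Sigma_2\delta_k\|_2\le C\rho\|\delta_k\|_2,\qquad|\Theta_k^T\Gamma_j\zeta_k|\le C\rho\lambda$$
with probability tending to one. Let $v_{jk}$ be the variance of $\hat\Theta_j^Txx^Tb_k$ for a new observation $x$, given blocks 1 and 2. Then, uniformly over $E$,
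$$v_{jk}=(\Theta_k-\zeta_k)^T\Gamma_j(\Theta_k-\zeta_k)+o_p(\rho^2)\ge\kappa+\zeta_k^T\Gamma_j\zeta_k-o_p(\rho^2).\tag{11}$$
If $\rho$ is bounded, this proves $\min_Ev_{jk}\ge c\rho^2$ with probability tending to one.

Over $\mathcal P^+(s)$, write $\zeta_k=n^{-1}\sum_iy_i$, where $y_i=M(x_ix_i^T-\Sigma)\Theta_k$ and $i$ ranges over block 2. Given block 1,
$$\mathbb E\|y_i\|_2^2=\operatorname{tr}(M\Gamma_kM^T)\ge\kappa\|M\|_F^2,\qquad\mathbb E\|y_i\|_2^4\le C\|M\|_F^4.$$
The second bound is Lemma A.1 with $d=1$ and $q=4$. Chernoff's bound, using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\sum_i\|y_i\|_2^2\ge n\kappa\|M\|_F^2/2$ except with probability $e^{-cn}$.

For a uniformly random subset $I$ of block 2,
$$n^{-2}\sum_{i\ne l}y_i^Ty_l=4\,\mathbb E_I\Big[\Big(n^{-1}\sum_{i\in I}y_i\Big)^T\Big(n^{-1}\sum_{l\notin I}y_l\Big)\Big].$$
For fixed $I$ the two sums are independent. Applying Lemma A.1 to each in turn, with $q=3\ell$, bounds the $L^q$ norm of the left side by $C\rho^2\lambda$. A union bound now yields
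$$\min_k\|\zeta_k\|_2^2\ge\kappa\|M\|_F^2/(2n)-o_p(\rho^2).$$
Together with (11), $\lambda_{\min}(\Gamma_j)\ge\kappa$ and (H2), this again gives $\min_Ev_{jk}\ge c\rho^2$.

**Step 3 (bootstrap).** Condition on blocks 1 and 2. On an event of probability tending to one, the block-3 variables
$$\xi_{i,jk}=\rho^{-1}\hat\Theta_j^T(x_ix_i^T-\Sigma)b_k$$
satisfy the assumptions of Appendix A.1. Let $F$ be the distribution function of the corresponding $\|Z\|_\infty$, which is continuous. By (5), Step 1, (F1) and (F3), the conditional distribution function of $\rho^{-1}\sqrt n\max_E|\check\Theta_{jk}-\Theta_{jk}|$ is uniformly within $o_p(1)$ of $F$.

Given all the data, $W_E/\rho$ is the sup-norm of a Gaussian vector whose covariance is the sample covariance of the $\xi_i$. By (F4) and a union bound, its entrywise error is
$$O_p(\sqrt{h/n}+h^2/n)=o_p(h^{-2}).$$
By (F2), there is a sequence $a_n\to0$ such that the bootstrap distribution function is uniformly within $a_n$ of $F$ with probability tending to one. On that event, for every $\alpha$,
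$$F^{-1}(1-\alpha-a_n)\le c_{1-\alpha,E}/\rho\le F^{-1}(1-\alpha+a_n).$$
Quantiles at levels outside $(0,1)$ are read as $0$ or $\infty$. This proves (8). The Gaussian union bound $F^{-1}(1-\alpha/2)\le C_\alpha\sqrt h$ gives the length and completes the proof of Theorem 2.2.

For Theorem 2.1, take $\rho=\sqrt{p/n}$. Conditions (A1)-(A2) give $(s\ell h^2)^3=(s^3\ell^3h)h^5=o(n^3)$. Lemma A.4 gives (H1). Proposition 2.1 gives (H2), and it gives (H3) because
$$\frac{\sqrt{nh}}\rho\cdot\frac{s^2\ell}{mn}\cdot\frac{\sqrt{pm\ell}}n=\Big(\frac{s^4\ell^3h}{mn^2}\Big)^{1/2}\to0.\qquad∎$$

### A.4 Proof of Theorem 2.3

To the $t$th selected entry $(j,k)$, associate $f_t=e_j$ if $j=k$, and $f_t=(e_j+e_k)/\sqrt2$ otherwise. These vectors are orthonormal. Choose a set $D$ of $\lfloor p/2\rfloor$ coordinates outside their supports.

We compare $N(0,I_p)^{\otimes3n}$ with mixtures of $N(0,I_p+A)^{\otimes3n}$. For independent prior draws $A,A'$, Gaussian integration gives
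$$1+\chi^2=\mathbb E\det(I_p-AA')^{-3n/2}.$$
Let $t$ be uniform on $[J]$, and let $c_0>0$ be small.

First take $A=\tau f_tf_t^T$ with $\tau^2=c_0\log(eJ)/n$. The selected entry of $\Theta$ changes by at least $\tau/4$, and $\chi^2\le\{(eJ)^{3c_0}-1\}/J$.

Next take $A=f_tv^T+vf_t^T$. Here $v=n^{-1/2}\mathbf 1_T$, and $T$ is a uniform subset of $D$ of size
$$s'=\min\{s-2,\lfloor\sqrt{c_0p\log(eJ)}\rfloor\}.$$
Inverting on the span of $f_t$ and $v$ shows that the selected entry changes by at least $s'/(2n)$. If $t\ne t'$, then $AA'$ is nilpotent. If $t=t'$, then $\det(I_p-AA')=(1-v^Tv')^2$. The binomial bound on the hypergeometric moment generating function gives
$$\chi^2\le\frac{\mathbb Ee^{6|T\cap T'|}-1}J\le\frac{e^{Cs'^2/p}-1}J\le\frac{(eJ)^{Cc_0}-1}J.$$

In both cases $\|A\|_2\to0$, and $\Theta$ has at most $s$ nonzero entries per column. All these laws therefore belong to $\mathcal P^+(s)$ for large $n$. By convexity, $\chi^2\le Cc_0$. Choose $c_0$ so that the total variation distance is at most $(1-2\alpha)/2$.

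Under $N(0,I_p)$, the confidence rectangle then contains both the null parameter and some alternative with probability at least $(1-2\alpha)/2$. Taking the larger of the two separations proves the theorem. ∎

### A.5 Lemmas and their proofs

Condition (1) is assumed throughout.

**Lemma A.1** Let $S$ be computed from $d$ rows, let $2\le q\le10d$, and let $\|u\|_2=1$. For any fixed vector $v$ and matrix $A$,
$$\|v^T(S-\Sigma)u\|_{L^q}\le C\|v\|_2\sqrt{q/d},\qquad\big\|\,\|A(S-\Sigma)u\|_2\big\|_{L^q}\le C\|A\|_{(d)}.$$
Both bounds remain true if terms are omitted from $S-\Sigma=d^{-1}\sum_i(x_ix_i^T-\Sigma)$.

**Proof** The first bound is Bernstein's inequality, since $(v^Tx)(u^Tx)$ has sub-exponential norm at most $C\|v\|_2$. Let $g$ be an independent standard Gaussian vector. For fixed $y$, we have $\|g^Ty\|_{L^q}\ge c\sqrt q\|y\|_2$. Applying the first bound conditionally on $g$ gives
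$$\big\|\,\|A(S-\Sigma)u\|_2\big\|_{L^q}\le\frac C{\sqrt q}\|g^TA(S-\Sigma)u\|_{L^q}\le\frac C{\sqrt d}\big\|\,\|A^Tg\|_2\big\|_{L^q}.$$
By Gaussian concentration, the last norm is at most $\|A\|_F+C\sqrt q\|A\|_2$. ∎

**Lemma A.2** Let $d\ge m\ell$, and let $U,W,\mathcal C$ be fixed. Each of the bounds
$$\|S'-\Sigma\|_{[m]}\le C\sqrt{m\ell/d},\qquad\|S'WS''-\Sigma W\Sigma\|_{[m]}\le C\|W\|_{(d)}\sqrt{m\ell/d}$$
holds with probability at least $1-1/p$. If $U-\Sigma W\Sigma\in\mathcal C$, the second implies
$$\|U-\Sigma W\Sigma-\operatorname{Match}(U,W,\mathcal C)\|_{[m]}\le2C\|W\|_{(d)}\sqrt{m\ell/d}.$$

**Proof** For unit vectors $u,v$,
$$u^T(S'WS''-\Sigma W\Sigma)v=u^T(S'-\Sigma)WS''v+u^T\Sigma W(S''-\Sigma)v.$$
Take $q=10m\ell$ and condition on $S''$ in the first term. Lemma A.1 bounds the $L^q$ norm of the sum by $C\|W\|_{(d)}\sqrt{q/d}$.

Choose a $1/4$-net of the unit sphere on each support of size $m$. There are at most $(9p)^m$ points in total, and $\|\cdot\|_{[m]}$ is at most twice the maximum over pairs of them. Markov's inequality and $(9p)^{2m}e^{-q}\le1/p$ prove the second bound. The first follows in the same way. The last assertion follows from minimality and the triangle inequality. ∎

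**Lemma A.3** Let $d\ge m\ell$ and $\|U\|_{(d)}\le R$. The outputs of a stage always satisfy $\|W\|_{(d)}\le CR$ and $\|U'\|_{(d)}\le R/4$. With probability at least $1-C/p$,
$$\|U-\Sigma W\Sigma-U'\|_{[m]}\le CR\sqrt{m\ell/d}.$$

**Proof** Take $R=1$.

*Size of the outputs.* By construction, $\|V_t\|_{(d)}\le B$ and $\|G_t\|_2\le2L$, so $\|W\|_{(d)}\le C$. Also $\|U'\|_F\le\Lambda\epsilon\sqrt d\le\sqrt d/4$.

The definition of $P_{t+1}$ gives $\|Y_t(I-P_{t+1})\|_2\le\Lambda\epsilon$. Since $Y_t$ is symmetric,
$$\|Y_t-P_{t+1}Y_tP_{t+1}\|_2\le2\Lambda\epsilon.$$
The projections $D_t=P_{t+1}-P_t$ have mutually orthogonal ranges, and
$$P_{t+1}Y_tP_{t+1}=P_tY_tP_t+D_tY_tP_{t+1}+P_tY_tD_t.$$
The first term has spectral norm at most $\epsilon$. For any matrices $A_t$, orthogonality gives $\|\sum_tD_tA_t\|_2\le\sqrt{T_2}\max_t\|A_t\|_2$. Apply this to the second term and to the transpose of the third. By (7),
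$$\|U'\|_2\le3\Lambda\epsilon+2\Lambda B/\sqrt{T_2}\le1/4.$$

*Feasibility in Step 1.* In an eigenbasis of $\Sigma$, the map $A\mapsto A-L^{-2}\Sigma A\Sigma$ multiplies each entry by a number in $[0,\vartheta]$. It therefore contracts the Frobenius norm by $\vartheta$. By the triangle inequality, it at most doubles the spectral norm. Hence $V_t-L^{-2}\Sigma V_t\Sigma$ belongs to the set used to define $V_{t+1}$.

*Feasibility in Step 2.* Let $H_t=V-\Sigma G_tVG_t\Sigma$. We have $\|\Sigma G_t\|_2\le2L^2$, $\|V\|_2\le B$ and $\|V\|_F\le\epsilon\sqrt d$. Thus $H_t$ satisfies the first two constraints of $\mathcal C_t$.

Each $Y_t$ has at most $d$ eigenvalues exceeding $\Lambda\epsilon$ in absolute value, so $\operatorname{rank}P_t\le T_2d$. Choose $N$ so large that (F5) gives
$$\|P_t(S-\Sigma)P_t\|_2\le\epsilon/(6LB)$$
with conditional probability at least $1-2e^{-d}\ge1-2/p$. On this event no eigenvalue is raised in the definition of $G_t$. Therefore $P_t\Sigma G_t=P_t+Q_t$, where $\|Q_t\|_2\le\epsilon/(3B)\le1$. Consequently
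$$\|P_tH_tP_t\|_2=\|P_tVP_t-(P_t+Q_t)V(P_t+Q_t)^T\|_2\le3B\|Q_t\|_2\le\epsilon,$$
and $H_t\in\mathcal C_t$.

*Accumulated error.* We have
$$U-\Sigma W\Sigma-U'=\sum_{t<T_1}(V_t-L^{-2}\Sigma V_t\Sigma-V_{t+1})+\frac1{T_2}\sum_{t=1}^{T_2}(H_t-Y_t).$$
The arguments of each matching operation depend only on earlier batches. Lemma A.2 therefore applies conditionally to each term. Since $T_1$ and $T_2$ are constants, the result follows. ∎

**Lemma A.4** If $s\ell=o(n)$, the estimator (3) satisfies (H1) over $\mathcal P(s)$.

**Proof** By Lemmas A.1 and A.2, with probability tending to one, every $\Theta_j$ is feasible in (3) and $\|\hat\Sigma_1-\Sigma\|_{[s]}\le C\sqrt s\lambda$. On this event $\|\hat\Sigma_1\delta_j\|_\infty\le2C_1\lambda$.

The set $T=\{i:|\Theta_{ij}|\ge\lambda\}$ has at most $s$ elements, and $\sum_{i\notin T}|\Theta_{ij}|\le s\lambda$. Put $z=\|\delta_j\|_2+\sqrt s\lambda$. The inequality $\|\hat\Theta_j\|_1\le\|\Theta_j\|_1$ gives $\|\delta_j\|_1\le2\sqrt s\,z$. By (10),
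$$L^{-1}\|\delta_j\|_2^2\le\delta_j^T\Sigma\delta_j\le4C_1\sqrt s\lambda\,z+C\sqrt s\lambda\,z^2.$$
Since $\sqrt s\lambda\to0$, it follows that $z\le C\sqrt s\lambda$, uniformly in $j$. ∎
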